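# A short proof of the minimax theorem for symmetric nonnegative tensors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Zhou, Qi and Wu showed that the spectral radius of a symmetric nonnegative tensor is given by the two Collatz minimax formulas, with both extrema attained and with no irreducibility assumption. We prove this theorem directly from the definitions. Symmetry forces the largest Collatz ratio to have a positive minimizer, and a minimizer with the fewest maximal ratios restricts to an eigenvector. The proof uses no Perron–Frobenius theorem, no decomposition into blocks and no differentiation. The accompanying theorems of Zhou, Qi and Wu on symmetric nonnegative tensors, which concern zero spectral radius, decomposition, irreducibility and convex optimization, then follow in a few lines each.

KEY WORDS: eigenvalue; symmetric tensor; nonnegative tensor; minimax theorem; convex optimization

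## 1. INTRODUCTION

Fix integers $m\ge 2$ and $n\ge 1$, and write $[n]=\{1,\dots,n\}$. A real tensor of order $m$ and dimension $n$ is an array

$$\mathcal A=(a_{i_1\dots i_m}),\qquad i_1,\dots,i_m\in[n].$$

It is *nonnegative* if all its entries are, and *symmetric* if permuting the indices never changes an entry. For $x\in\mathbb C^n$, put

$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad x^{[s]}=(x_1^s,\dots,x_n^s)^T. \tag{1.1}$$

**Definition 1.1** ([1, 2])
A number $\lambda\in\mathbb C$ is an *eigenvalue* of $\mathcal A$, with *eigenvector* $x\in\mathbb C^n\setminus\{0\}$, if $\mathcal Ax^{m-1}=\lambda x^{[m-1]}$. The *spectral radius* $\rho(\mathcal A)$ is the largest modulus of an eigenvalue.

The minimax description of the spectral radius of a nonnegative matrix goes back to Collatz [3] and Wielandt [4]. It was extended to irreducible nonnegative tensors by Chang, Pearson and Zhang [5], and to weakly irreducible ones by Friedland, Gaubert and Han [6]. Zhou, Qi and Wu [7, Theorem 3.3] removed the irreducibility assumption for symmetric nonnegative tensors by splitting the tensor into blocks and applying [6] to each block. The most elementary earlier route that we know replaces [6] by the variational argument of Cooper and Dutle [8, Section 3.1]; see also Nikiforov [9, 10]. That route still works block by block, and it needs a perturbation estimate at the boundary of the cone and Lagrange multipliers.

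Our aim is a simpler proof of this minimax theorem, which we take to be the main result of [7]. Section 2 fixes notation. Section 3 proves the theorem (Theorem 3.1) by a single minimization for the whole tensor, and then derives the other theorems of [7, Section 3]. Section 4 compares the proof with earlier ones and gives the sources of its ingredients. Apart from compactness of closed bounded sets and, in Section 3.1, the arithmetic–geometric mean inequality, no outside result is used.

We write $P_n$ for the cone of nonnegative vectors in $\mathbb R^n$ and $\operatorname{int}(P_n)$ for the set of positive vectors. Inequalities and moduli of vectors are taken coordinatewise.

## 2. PRELIMINARIES

In this section $\mathcal A$ is a nonnegative tensor, and $E=\{\alpha\in[n]^m: a_\alpha>0\}$ is its support.

### 2.1. Collatz ratios

For $x\in P_n\setminus\{0\}$ and $x_i>0$, let

$$r_i(x)=\frac{(\mathcal Ax^{m-1})_i}{x_i^{m-1}},\qquad r(x)=\min_{i:\,x_i>0}r_i(x).$$

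For $x\in\operatorname{int}(P_n)$, let $R(x)=\max_i r_i(x)$. These functions do not change when $x$ is multiplied by a positive number. Since the entries are nonnegative,

$$0\le x\le y\ \text{ and }\ x_i=y_i>0\quad\Longrightarrow\quad r_i(x)\le r_i(y). \tag{2.2}$$

We call $I\subseteq[n]$ *closed* if every $\alpha\in E$ has either all or none of its indices in $I$.

### 2.2. Irreducibility

The next notions play no part in the proof of Theorem 3.1.

**Definition 2.1** ([5, 6])
$\mathcal A$ is *reducible* if there is a nonempty proper subset $I$ of $[n]$ such that $a_{i_1\dots i_m}=0$ whenever $i_1\in I$ and $i_2,\dots,i_m\notin I$. Otherwise it is *irreducible*. Let $\mathcal G(\mathcal A)$ be the directed graph on $[n]$ with edges from $i_1$ to $i_2,\dots,i_m$ for each $(i_1,\dots,i_m)\in E$. The tensor is *weakly irreducible* if $\mathcal G(\mathcal A)$ is strongly connected.

If $\mathcal A$ is symmetric, every edge of $\mathcal G(\mathcal A)$ can be reversed, and the closed sets are the unions of connected components. Thus a symmetric $\mathcal A$ is weakly irreducible exactly when $\emptyset$ and $[n]$ are its only closed sets. We write $\mathcal A_I$ and $x_I$ for the restrictions of $\mathcal A$ and $x$ to the indices in $I$.

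## 3. SYMMETRIC NONNEGATIVE TENSORS

We begin with the main theorem.

**Theorem 3.1** ([7, Theorem 3.3])
Let $\mathcal A$ be a symmetric nonnegative tensor. Then $\rho(\mathcal A)$ is an eigenvalue with a nonnegative eigenvector, and

$$\min_{x\in\operatorname{int}(P_n)}\ \max_{i}\frac{(\mathcal Ax^{m-1})_i}{x_i^{m-1}}\;=\;\rho(\mathcal A)\;=\;\max_{x\in P_n\setminus\{0\}}\ \min_{i:\,x_i>0}\frac{(\mathcal Ax^{m-1})_i}{x_i^{m-1}}, \tag{3.3}$$

where both outer extrema are attained.

*Proof*

*Step 1: $R$ attains its minimum.* This is clear if $\mathcal A=0$, so let $E\neq\emptyset$. For $x\in\operatorname{int}(P_n)$ and $\alpha=(i_1,\dots,i_m)\in E$, put

$$z_\alpha=\log\frac{x_{i_1}\cdots x_{i_m}}{x_{i_1}^m},\qquad\text{so that}\qquad R(x)=\Phi(z):=\max_i\sum_{\alpha\in E,\ i_1=i}a_\alpha e^{z_\alpha}.$$

The vector $z$ depends linearly on $(\log x_1,\dots,\log x_n)$, so it ranges over a linear subspace $L$ of $\mathbb R^E$. On the set $K=\{z\in L:\Phi(z)\le\Phi(0)\}$, every coordinate is bounded above, because $a_\alpha e^{z_\alpha}\le\Phi(0)$. The $m$ cyclic shifts of $\alpha$ all lie in $E$, and the corresponding coordinates of $z$ add up to $0$. Hence every coordinate is also bounded below on $K$. So $K$ is compact and nonempty, and the continuous function $\Phi$ attains its minimum over $L$. Call this minimum $\lambda$.

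*Step 2: $\lambda$ is an eigenvalue.* Among the minimizers of $R$, choose $u$ for which the nonempty set

$$S=\{i: r_i(u)=\lambda\}$$

has the fewest elements. Suppose that some $\alpha\in E$ contains both an index $i\in S$ and an index $j\notin S$. After a cyclic shift, $i$ is its first index. Now decrease $u_j$ slightly. The ratio $r_j$ stays below $\lambda$ by continuity, no other ratio increases by (2.2), and $r_i$ decreases strictly because of the term $\alpha$. We obtain a minimizer with a smaller set $S$, which is impossible.

Hence $S$ is closed. Let $v$ agree with $u$ on $S$ and vanish elsewhere. Then $(\mathcal Av^{m-1})_i$ equals $(\mathcal Au^{m-1})_i=\lambda v_i^{m-1}$ for $i\in S$, and equals $0$ for $i\notin S$. That is, $\mathcal Av^{m-1}=\lambda v^{[m-1]}$.

*Step 3: comparison with $u$.* Given $x\in P_n\setminus\{0\}$, scale it so that $x\le u$ and $x_i=u_i$ for some $i$. By (2.2),

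$$r(x)\le r_i(x)\le r_i(u)\le\lambda=r(v).$$

Thus $\max r=\lambda=\min R$. Finally, if $\mu$ is any eigenvalue, with eigenvector $y$, the triangle inequality gives $|\mu|\le r(|y|)\le\lambda$. Hence $\lambda=\rho(\mathcal A)$. □

*Remark 1*
The proof uses only that $E$ is invariant under cyclic shifts, so Theorem 3.1 holds for every nonnegative tensor with this property. Some hypothesis is needed: for the matrix $\begin{pmatrix}1&1\\0&1\end{pmatrix}$, the function $R(x)=1+x_2/x_1$ has no minimum.

Below, $u$, $S$ and $v$ keep their meaning from Step 2.

**Theorem 3.2** ([7, Theorems 3.1 and 3.2])
Let $\mathcal A$ be a symmetric nonnegative tensor, and let $I_1,\dots,I_k$ be the components of $\mathcal G(\mathcal A)$.

1. $\rho(\mathcal A)=0$ if and only if $\mathcal A=0$.
2. Each $\mathcal A_{I_j}$ is weakly irreducible (possibly a zero tensor of dimension one), and $(\mathcal Ax^{m-1})_{I_j}=\mathcal A_{I_j}x_{I_j}^{m-1}$ for all $x$.
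3. The eigenvalues of $\mathcal A$ are those of the tensors $\mathcal A_{I_j}$ taken together. In particular, $\rho(\mathcal A)=\max_j\rho(\mathcal A_{I_j})$.

*Proof*
Since $u$ is positive, $\rho(\mathcal A)=R(u)$ vanishes exactly when $E=\emptyset$. This is (1). Each $I_j$ is closed and connected, which gives (2). By (2), an eigenvector of a block extends by zeros to an eigenvector of $\mathcal A$, and a nonzero block of an eigenvector of $\mathcal A$ is an eigenvector of that block. The eigenvalue is the same in both cases, so (3) holds. □

**Theorem 3.3** ([7, Theorem 3.4])
A symmetric nonnegative tensor $\mathcal A$ is weakly irreducible if and only if it has a positive eigenvector for $\rho(\mathcal A)$ that is unique up to a scalar factor. In that case it has no other positive eigenvectors.

*Proof*
Let $\mathcal A$ be weakly irreducible. Then $S=[n]$, so $u=v$ is a positive eigenvector. Any positive eigenvector $x$ has eigenvalue $r(x)=R(x)$, which is $\rho(\mathcal A)$ by (3.3). Scale $x$ so that $x\le u$ and $T=\{i:x_i=u_i\}$ is nonempty. For $i\in T$ we have $(\mathcal Ax^{m-1})_i=(\mathcal Au^{m-1})_i$. Since $x\le u$, these sums agree term by term, so $i_2,\dots,i_m\in T$ whenever $(i,i_2,\dots,i_m)\in E$. By symmetry $T$ is closed. Hence $T=[n]$ and $x=u$.

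If $\mathcal A$ is not weakly irreducible, take a nonempty proper closed set $I$. Doubling the coordinates in $I$ turns any positive eigenvector into a nonproportional one with the same eigenvalue. □

**Theorem 3.4** ([7, Theorem 3.5])
Let $\mathcal A$ be a symmetric nonnegative tensor, other than the zero tensor of dimension one. Then $\mathcal A$ is irreducible if and only if the system

$$\mathcal Ax^{m-1}=\lambda x^{[m-1]},\qquad \sum_i x_i^m=1,\qquad \lambda\ge0,\quad x\in P_n \tag{3.4}$$

has exactly one solution $(\lambda,x)$, and both $\lambda$ and $x$ are positive.

*Proof*
Let $\mathcal A$ be irreducible; then $\mathcal A\ne0$. A nonempty proper closed set would satisfy the condition on $I$ in Definition 2.1. So would the set of zero coordinates of a nonnegative eigenvector, if it were nonempty. Hence $\mathcal A$ is weakly irreducible and all its nonnegative eigenvectors are positive. Theorems 3.3 and 3.2(1) now give the claim.

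Let $\mathcal A$ be reducible, with $I$ as in Definition 2.1. By Theorem 3.1, $\mathcal A_{[n]\setminus I}$ has a nonnegative eigenvector. Extended by zeros and normalized, it gives a solution of (3.4) that is not positive. □

### 3.1. Convex optimization reformulation

Let $f(x)=\sum_{\alpha}a_\alpha x_{i_1}\cdots x_{i_m}=x^T(\mathcal Ax^{m-1})$, and consider

$$\max\Big\{f(x):\ x\in P_n,\ \sum_i x_i^m=1\Big\}. \tag{3.5}$$

With $g(y)=f(y^{[1/m]})$, the substitution $y=x^{[m]}$ turns (3.5) into the equivalent problem

$$\min\Big\{-g(y):\ y\in P_n,\ \sum_i y_i=1\Big\}. \tag{3.6}$$

**Theorem 3.5** ([7, Theorems 3.6–3.8])
Let $\mathcal A$ be a symmetric nonnegative tensor.

1. The optimal value of (3.5) is $\rho(\mathcal A)$, and its global solutions are exactly the feasible eigenvectors for $\rho(\mathcal A)$.
2. The function $g$ is concave on $P_n$, so (3.6) is a convex problem.
3. If $\mathcal A$ is weakly irreducible, each of (3.5) and (3.6) has a unique solution, and it is positive.

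*Proof*
For $p\in\operatorname{int}(P_n)$ and $x\in P_n$, the arithmetic–geometric mean inequality gives

$$f(x)\le\sum_{\alpha\in E}a_\alpha\,p_{i_1}\cdots p_{i_m}\,\frac1m\sum_{l=1}^m\Big(\frac{x_{i_l}}{p_{i_l}}\Big)^m=\sum_i r_i(p)\,x_i^m. \tag{3.7}$$

The last equality holds because, by symmetry, each $l$ contributes the same amount. The inequality is an equality exactly when $x_i/p_i$ is constant on the indices of each $\alpha\in E$.

Taking $p=u$, we get $f(x)\le\sum_i r_i(u)x_i^m\le\rho(\mathcal A)$ for every feasible $x$. Any feasible eigenvector for $\rho(\mathcal A)$, such as the normalized $v$, attains this bound. Conversely, suppose that a feasible $x$ attains it. Equality in (3.7) gives $(\mathcal Ax^{m-1})_i=r_i(u)x_i^{m-1}$ for all $i$. Equality in the second inequality gives $r_i(u)=\rho(\mathcal A)$ whenever $x_i>0$. This proves (1). If $\mathcal A$ is weakly irreducible, equality in (3.7) also makes $x$ proportional to $u$, which proves (3).

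For positive $y$, (3.7) gives $g(y)=\min_p\sum_i r_i(p)y_i$, with the minimum attained at $p=y^{[1/m]}$. A minimum of linear functions is concave, and concavity extends to $P_n$ by continuity. This proves (2). □

## 4. COMPARISON WITH EARLIER PROOFS

The table shows how each route to (3.3) handles the four tasks involved. The middle route is the argument of [8], written there for hypergraphs, applied to each block of a symmetric nonnegative tensor.

| Task | Proof in [7] | Variational route | Present proof |
|---|---|---|---|
| Handle weakly reducible tensors | Split into blocks, then reassemble | Split into blocks, then reassemble | No separate argument |
| Find a positive vector | Perron–Frobenius theorem of [6] on each block | Maximize $f$ on each block, then exclude the boundary by a perturbation estimate | One compact sublevel set |
| Obtain the eigenvalue equation | The same theorem | Lagrange multipliers | Decrease one coordinate |
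| Bound the ratios and eigenvalues | Minimax formula of [6] | Comparison by scaling | The same comparison |

The results of [6] used in the first route rest in turn on the eigenvector theorem of Gaubert and Gunawardena [11] and on theorems of Nussbaum.

The individual ingredients of our proof are not new.

- Optimizing a Collatz ratio is Wielandt's method [4]. Reducing the number of indices at which an extremum occurs is a familiar device from the matrix case; see also [12] for a direct treatment of that case.
- Step 3 is the standard comparison argument of [5] and [8, Lemma 3.5 and Corollary 3.6].
- Logarithmic coordinates come from geometric programming [13]. Boundedness of the sublevel sets of $R$, up to scaling, is known for strongly connected graphs [11, Theorem 4].
- Up to normalization, the numbers $e^{z_\alpha}$, their product identity and inequality (3.7) appear in the hypergraph labelings of Lu and Man [14, Lemmas 3 and 4], who build the labeling from an existing Perron vector.
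- The value of (3.5) was also found by Qi [15], and the concavity of $g$ is due to Baratchart, Berthod and Pottier [16].

What we have not found in the literature is the use of the product identity to produce a minimizer of $R$ before any eigenvector is known and without any connectivity. This is the step that makes the block decomposition and the boundary analysis unnecessary.
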